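# Best of Both Worlds Beyond Linear Dynamics: The Exact Competitive Ratio and Optimal Stability Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of an unknown nonlinear, time-varying plant when the learner holds only an approximate linear model. Let $\alpha^*$ be the optimal competitive ratio of the model, and let $\delta$ be the modeling error, measured in the spirit of the gap metric. We prove that the optimal competitive ratio against the clairvoyant controller of the *true* plant is exactly
$$\csc^2\!\big(\arcsin(1/\sqrt{\alpha^*})-\arcsin\delta\big)$$
for $\delta<1/\sqrt{\alpha^*}$, and that beyond this threshold no controller can guarantee stability. A gradient-based learner attains this ratio without knowing $\delta$. It simultaneously comes within a factor $1+O(\delta^2)$ of the true cost of the best robust linear policy in hindsight. The same learner attains the optimal $\mathcal H_\infty$ stability margin for every frequency weighting of the modeling error, without being told the weighting. No fixed linear controller can do so in general. The lower bounds hold for randomized controllers and plants fixed in advance.

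## 1 Introduction

Online control has two standard benchmarks. Policy regret compares the learner with the best member of a policy class, and the competitive ratio compares it with the best input sequence. Goel, Agarwal, Singh and Hazan [GASH22] connected the two for linear time-invariant (LTI) systems: low regret against disturbance-action controllers yields the optimal competitive ratio $\alpha^*$, up to a sublinear additive term. They left open the extension to time-varying and nonlinear systems.

One would like to treat everything that a linear model misses as part of the adversarial disturbance. This meets two obstacles. First, the modeling error grows with the state, so a regret bound that assumes bounded disturbances already assumes stability. Second, a comparator that chose other inputs would have met other modeling errors. A guarantee on the realized disturbances does not directly bound the learner's cost by what the comparator would really have paid.

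We overcome both obstacles for plants within a given distance of a known linear model, for all distances below the threshold at which stabilization becomes impossible. Write $\alpha^*=\csc^2\theta$ and write the modeling error as $\delta=\sin\varphi$. The optimal competitive ratio is then $\csc^2(\theta-\varphi)$. A learner that attains it is the Gradient Perturbation Controller (GPC) of [ABH+19] with an added rule for large states.

The main technical result says that the learner is stable whenever *some* policy in its class passes the small-gain test on the true plant. The learner then satisfies a first-order optimality inequality against every such policy. It never identifies these policies or estimates the modeling error. This is why one algorithm has the optimal stability margin for all descriptions of the error at once.

### 1.1 Related work

**Regret in online control.** GPC was introduced in [ABH+19]. Fast rates appear in [FS20, Sim20], and general policy classes in [Xu26]. These results assume bounded disturbances and evaluate comparators on the realized disturbance sequence. Time-varying linear systems are treated in [GHM20] when the dynamics are revealed online. For unknown dynamics, [MGSH21] bounds regret in terms of the variability of the system. Switching among finitely many controllers on a nonlinear plant is studied in [LPL+23].

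**Competitive control.** The optimal ratio for a known linear system was found in [GH21] and given in closed form in [SLH22]. Liu and Seiler [LS24] design linear controllers with regret guarantees under model uncertainty. Closest to our setting, Chen, Ghai, Hazan and Megretski [CGHM21] obtain finite gain under misspecification. They do not need to know the linear part. However, they require full actuation, tolerate errors of size $O(1/\sqrt m)$ in dimension $m$, and obtain a multiplicative constant exponential in $m$. We know of no earlier result that determines the optimal competitive ratio under misspecification.

**Robust control.** Our starting observation is that $1/\sqrt{\alpha^*}$ is the optimal normalized coprime factor margin of [GM89], equivalently the optimal gap-metric margin of [GS90]. The subtraction of angles in our upper bound is a version of the arcsine inequality of [QD92, Vin93]; see [GS97] for nonlinear gap theory. For a fixed robust controller, that part of the argument is classical in substance. The matching lower bound on the ratio and its attainment by a learner are new. For deterministic controllers, it is known that nonlinear feedback cannot enlarge unstructured stability margins [KGP87, PT87]. We give a short proof that covers randomization.

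**Robust adaptive control.** Adaptive controllers can be destabilized by small unmodeled dynamics [RVAS85]. We borrow the classical remedies of normalization and dead zones [IS96], which typically give stability for sufficiently small errors. In particular, [PLK89] combines nominal optimality with stability in a neighborhood of computable size. We also use ideas from adaptive Youla parameters [TMM98] and unfalsified control [ST97]. Exhaustive search over controllers gives strong robustness [CP88], at a gain that can be doubly exponential in the dimension [CGHM21]. Our learner reaches the optimal margin by gradient steps, with the exact competitive ratio and a singly exponential additive constant.

## 2 Preliminaries

At time $t$ the learner observes the state $x_t\in\mathbb R^m$, chooses $u_t\in\mathbb R^n$, and pays $x_t^\top Qx_t+u_t^\top Ru_t$, where $Q,R\succ0$. We change coordinates so that $Q$ and $R$ are identities. The cost is then $\|z_t\|^2$, where $z_t=(x_t,u_t)$. We take $x_1=0$, and signals vanish for $t\le0$ unless stated otherwise.

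The learner knows a stabilizable *model* $(A,B)$, so it can compute the *residual*
$$w_t=(Dz)_t:=x_{t+1}-Ax_t-Bu_t .$$
For a signal $y$ and $\lambda\in(0,1]$, put
$$|y|_{t,\lambda}^2=\sum_{s\le t}\lambda^{t-s}\|y_s\|^2,\qquad \|y\|_T=|y|_{T,1}.$$
We write $\langle\cdot,\cdot\rangle_T$ for the inner product of $\|\cdot\|_T$.

A *filter* acts by $(Hy)_t=\sum_{j\ge0}H_jy_{t-j}$. It is *stable* if $\|H_j\|$ decays exponentially, and $\|H\|_\infty$ denotes its operator norm on $\ell_2$. Let $H^{(\lambda)}$ have coefficients $\lambda^{-j/2}H_j$. Rescaling $y_s$ by $\lambda^{-s/2}$ and using causality gives
$$|Hy|_{t,\lambda}\le\|H^{(\lambda)}\|_\infty\,|y|_{t,\lambda}.\tag{1}$$

### 2.1 Policy classes

Fix $K$ such that $A+BK$ is stable.

**Definition 1.** A *disturbance-action controller* (DAC) is an exponentially decaying sequence $M=(M^{[i]})_{i\ge1}$ of $n\times m$ matrices. It plays
$$u_t=Kx_t+(Mw)_t,\qquad (Mw)_t=\sum_{i\ge1}M^{[i]}w_{t-i}.$$

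This class includes each state feedback $K'$ that stabilizes the model, through $M^{[i]}=(K'-K)(A+BK')^{i-1}$.

Any trajectory with residual $w$ and inputs $u=Kx+q$ satisfies $z=Nw+Gq$, where
$$N_0=0,\quad G_0=\begin{bmatrix}0\\I\end{bmatrix},\quad N_j=\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^{j-1},\quad G_j=N_jB\quad(j\ge1).$$
Thus a DAC maps its residuals to its trajectory through the strictly causal stable filter $\mathcal T_M=N+GM$.

### 2.2 Plants and performance measures

A *channel* $\Psi$ is a stable rational filter with a stable rational left inverse. It describes the directions and frequencies in which the model is wrong.

**Definition 2.** The class $\mathcal P(\Psi,\delta)$ consists of the plants
$$x_{t+1}=Ax_t+Bu_t+(\Psi\Delta(z))_t+d_t,$$
where $\Delta_t(z)$ is an arbitrary function of $z_1,\dots,z_t$, subject to two conditions.

1. For some finite $W$ and all $t$, we have $\|d_t\|\le W$ and $\|\Delta_t(0)\|\le W$.
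2. For every $\delta'>\delta$ there is $\lambda_0<1$ such that $|\Delta(z)-\Delta(z')|_{t,\lambda}\le\delta'|z-z'|_{t,\lambda}$ for all $\lambda\in[\lambda_0,1]$ and all $t,z,z'$.

The second condition says that $\Delta$ is $\delta$-Lipschitz with fading memory. For example, $\mathcal P(I,\delta)$ contains every system $x_{t+1}=f_t(x_t,u_t)$ for which $f_t(0,0)$ is bounded and $f_t(x,u)-Ax-Bu$ is $\delta$-Lipschitz. The maps $f_t$ may change arbitrarily fast. The definition also allows hidden stable states and delays.

All costs are measured on the true plant:

- $J_T(\mathcal A)=\|z\|_T^2$ is the cost of the learner $\mathcal A$.
- $OPT_T$ is the infimum of the cost over all input sequences, chosen with full knowledge of $\Psi,\Delta,d$.
- $J_T(M)$ is the cost of running $M$ on the plant from time 1, with the residuals that $M$ itself generates.

The *gain* of a policy in a channel, and the *optimal linear margin* of the channel, are
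$$\gamma(M,\Psi)=\|\mathcal T_M\Psi\|_\infty,\qquad \delta^*(\Psi)=\frac1{\inf_M\gamma(M,\Psi)}.$$
The small-gain test for $M$ is the condition $\delta\gamma(M,\Psi)<1$.

### 2.3 Characterization of the optimal ratio and margin of the model

Let $P$ be the stabilizing solution of $P=BB^\top+AP(I+P)^{-1}A^\top$, and put $\Sigma=I+P$. The matrix $A\Sigma^{-1}$ is stable. Define the *normalized channel*
$$(\Psi_\circ v)_t=\Sigma^{1/2}v_t-A\Sigma^{-1/2}v_{t-1}.$$
We use the following known results.

**Theorem 3 (Known facts).**

(a) [GH21] The filter $\Psi_\circ$ has a stable inverse, and $\Psi_\circ\Psi_\circ^*=DD^*$ on $\ell_2(\mathbb Z)$. Hence $U=\Psi_\circ^{-1}D$ satisfies $UU^*=I$.

(b) [GH21, SLH22, Glo84] The optimal infinite-horizon competitive ratio of the model is $\alpha^*=\inf_M\gamma(M,\Psi_\circ)^2$. A stable rational $M$ attains the infimum.

(c) [Fra87, Chapter 8] For every channel $\Psi$,
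$$\frac1{\delta^*(\Psi)}=\sup_{v\in\ell_2[0,\infty),\ \|v\|=1}\ \min\big\{\|\zeta\|:\ \zeta\in\ell_2[1,\infty),\ D\zeta=\Psi v\big\}.$$

The identity in (a) follows by multiplying out. It shows that the clairvoyant cost of a disturbance $w$ in the model is $\|\Psi_\circ^{-1}w\|^2$.

Part (c) is the model-matching formula
$$\inf_{X\text{ stable rational}}\|H+GX\|_\infty=\sup_{v\in\ell_2[0,\infty),\ \|v\|=1}\operatorname{dist}\big(Hv,\,G\ell_2[0,\infty)\big),$$
valid for stable rational $H,G$ when $G$ has full column rank on the unit circle. We apply it with $H$ and $X$ equal to $N\Psi$ and $M\Psi$, each advanced by one step. Our $G$ has the left inverse $(x,u)\mapsto u-Kx$, and left invertibility of $\Psi$ makes $X$ arbitrary.

The channel $\Psi_\circ$ measures a modeling error by what a clairvoyant would pay to reject it. By (a), this is the normalized coprime factor description of uncertainty. A memoryless error with Lipschitz constant $c$ has $\delta\le c\|\Psi_\circ^{-1}\|_\infty$ in this channel. We assume $\alpha^*>1$ and define $\theta\in(0,\pi/2)$ by
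$$\sin\theta=1/\sqrt{\alpha^*}=\delta^*(\Psi_\circ).$$

## 3 Statement of results

### 3.1 Main Result

The learner has one integer parameter $k\ge16$. Put $\lambda=1-1/k$, and abbreviate $|\cdot|_{t,\lambda}$ to $|\cdot|_t$. Give policies the Hilbert norm
$$\|M\|_*^2=\sum_{i\ge1}\lambda^{-2i}\|M^{[i]}\|_F^2 .$$
Gradients are taken in this norm, and $\Pi$ is the projection onto the ball $\|M\|_*\le k$. Write $z(M)=\mathcal T_Mw$ for the trajectory of $M$ on the *learner's* residuals. It is affine in $M$, and the learner can compute it up to the current time.

> **Algorithm $\mathcal A_k$.** Set $M_1=0$ and $b_0=k^2$. At each time $t$:
>
> 1. Play $u_t=Kx_t+(M_tw)_t$.
> 2. Set $a_t=|z|_t$, $\ b_t=\max\{k^2,\ \lambda^{1/4}b_{t-1},\ a_t\}$, and $S_t=1+\sum_{s\le t}a_s^2$.
> 3. Update according to the type of the round.
>    - *Quiet* ($b_t=k^2$). Let $g_t$ be the gradient of $M\mapsto\langle z_t,z_t(M)\rangle$, and let $\eta_t=k^{-15}/\sqrt{S_t}$. Set $M_{t+1}=\Pi(M_t-\eta_tg_t)$.
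>    - *Alarm* ($b_t=a_t>k^2$). Let $h_t$ be a subgradient at $M_t$ of $F_t(M)=|z(M)|_t/a_t$. Set $M_{t+1}=\Pi(M_t-k^{-13}h_t)$.
>    - *Hold* (otherwise). Set $M_{t+1}=M_t$.

The algorithm is deterministic and is not given $\Psi$, $\delta$ or $T$. Since $M_t$ has at most $t$ nonzero blocks, round $t$ takes $\operatorname{poly}(t,m,n)$ arithmetic operations.

**Theorem 4 (Best of both worlds for nonlinear time-varying plants).** Fix a channel $\Psi$, a level $\delta<\delta^*(\Psi)$, and a plant in $\mathcal P(\Psi,\delta)$. Let $\mathcal M$ be any set of DACs with a common exponential decay bound and with $\sup_{M\in\mathcal M}\delta\gamma(M,\Psi)<1$. There is $k_0$ such that for every $k\ge k_0$ the following hold for all $T$, with $C=\exp(k^{O(1)})$.

1. *(Optimal margin)* We have $\|z_T\|\le C$. Moreover, $\sqrt{J_T(\mathcal A_k)}\le\sqrt{\alpha\,OPT_T}+C$ for a finite $\alpha$ that depends only on the model, $\Psi$ and $\delta$.
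2. *(Optimal competitive ratio)* If $\Psi=\Psi_\circ$ and $\varphi=\arcsin\delta$, then
$$\sqrt{J_T(\mathcal A_k)}\le\frac{\sqrt{OPT_T}}{\sin(\theta-\varphi)}+C.$$
3. *(Competing with policies)* For every $M\in\mathcal M$,
$$\sqrt{J_T(\mathcal A_k)}\le\sqrt{\frac{J_T(M)}{1-\delta^2\gamma(M,\Psi)^2}}+C.$$

We prove this theorem in Section 4. With $\alpha^*(\delta)=\csc^2(\theta-\varphi)$, parts 1 and 2 give both
$$J_T(\mathcal A_k)\le\alpha^*(\delta)\,OPT_T+O(\sqrt T)\quad\text{and}\quad J_T(\mathcal A_k)\le(\alpha^*(\delta)+\varepsilon)\,OPT_T+O(1/\varepsilon)$$
for $0<\varepsilon\le1$. The second additive term does not depend on $T$. At $\delta=0$ we recover ratio $\alpha^*$ with $O(\sqrt T)$ regret, as in [GASH22].

The exponent $O(1)$ is absolute, and $k_0$ depends on $\Delta$ and $d$ only through $W$ and $\lambda_0$. If the horizon is known, no tuning is needed. Taking $k$ to be a small enough power of $\log\log T$ gives the theorem with $C=\log T$ for all large $T$.

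### 3.2 Optimality of the Ratio and the Margin

**Theorem 5 (Lower bounds).** In each case below there are $c>0$ and $T_0$ with the following property. For every causal controller $\mathcal A$, which may be randomized and may know $\Psi$ and $\delta$, some plant in $\mathcal P(\Psi,\delta)$ satisfies the stated bound for all $T\ge T_0$.

1. If $\Psi$ is any channel and $\delta>\delta^*(\Psi)$, then $\mathbb E J_T(\mathcal A)\ge e^{cT}$.
2. If $\Psi=\Psi_\circ$, $\delta=\sin\varphi$ with $0\le\varphi<\theta$, and $0\le\alpha<\csc^2(\theta-\varphi)$, then $\mathbb EJ_T(\mathcal A)\ge\alpha\,OPT_T+cT$.

The plant has $W=1$. Its map $\Delta$ is affine and time-varying, with a finite memory that does not depend on $\mathcal A$.

Thus $\alpha^*(\delta)$ is the exact optimal ratio for every model, even when an additive $o(T)$ term is allowed. For the integrator $x_{t+1}=x_t+u_t$, it rises from $3.62$ at $\delta=0$ to $5.21$ at $\delta=0.1$, and it diverges at $\delta\approx0.526$.

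### 3.3 The Price of an Unknown Channel

The exponential constant in parts 1 and 3 of Theorem 4 cannot be made polynomial.

**Theorem 6.** For every $n\ge1$ and $b>2$ there is a model of state dimension $2n$ with the following property. There are channels $\Psi^\sigma$, policies $M^\sigma$, and plants in $\mathcal P(\Psi^\sigma,b/2)$, indexed by $\sigma\in\{\pm1\}^n$, such that:

1. $\gamma(M^\sigma,\Psi^\sigma)=\sqrt2/b$, and $J_T(M^\sigma)\le2/b^2$ on plant $\sigma$ for all $T$;
2. every randomized controller has $\mathbb EJ_{2n+1}\ge(b/2)^{2n-2}$ on one of these plants;
3. every fixed DAC $M$ has $\gamma(M,\Psi^\sigma)\ge1$ for some $\sigma$.

For $b=4$, Theorem 4 applies to these instances with $k_0=O(\sqrt n)$. Part 3 shows that any fixed linear policy misses the optimal margin of some channel by a factor $b/\sqrt2$, which can be arbitrarily large.

## 4 Proof of Theorem 4

Add to $\mathcal M$ a policy $M^\circ$ with $\delta\gamma(M^\circ,\Psi)<1$. One exists because $\delta<\delta^*(\Psi)$. If $\Psi=\Psi_\circ$, take the optimal policy of Theorem 3(b). Throughout, $z$ and $w$ are the trajectory and residuals of $\mathcal A_k$, and $C_0,C_1$ are constants of the form $\exp(k^{O(1)})$.

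The first claim restates the small-gain test as an inequality along the learner's own run.

**Claim 7.** For all large $k$, we have $\|[A\ B]\|\le k$, $\ \|N_j\|,\|G_j\|\le k\lambda^j$, and $|w|_t\le k(a_t+k^2)$. Moreover, every $M\in\mathcal M$ satisfies $\|M\|_*\le k$ and
$$|z(M)|_t\le(1-3/k)\,a_t+k\qquad\text{for all }t.\tag{2}$$

Fix such a $k$. The second claim collects estimates on the algorithm.

**Claim 8.** For all $t$ and $T$:

(i) $|z(M)-z(M')|_t\le k^5a_t\|M-M'\|_*$ for all $M,M'$;

(ii) $b_{t+1}\le k^7b_t$;

(iii) $\|M_{t+1}-M_t\|_*\le k^{-8}$, and $\sum_{t\le T\text{ quiet}}\eta_t\|g_t\|_*\le2k^{-10}\sqrt{S_T}$;

(iv) $|z-z(M_t)|_t\le b_t/k$;

(v) $\sum_{t\le T}\|z_t-z_t(M_t)\|\le k^5\big(\max_{t\le T}b_t\big)\sum_{t\le T}\|M_{t+1}-M_t\|_*$.

Both claims are proved in Appendix B. Now fix $M\in\mathcal M$ and put $\Phi_t=\|M_t-M\|_*^2\le4k^2$.

**Every alarm makes progress.** At an alarm, $b_t=a_t>k^2$. Claim 8(iv) gives $F_t(M_t)\ge1-1/k$, while (2) gives $F_t(M)\le1-2/k$. The function $F_t$ is convex, and it is $k^5$-Lipschitz by Claim 8(i). Hence $\langle h_t,M_t-M\rangle_*\ge1/k$ and $\|h_t\|_*\le k^5$. Since projection is nonexpansive,
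$$\Phi_{t+1}\le\Phi_t-2k^{-14}+k^{-16}\le\Phi_t-k^{-14}.\tag{3}$$

**The state is bounded.** Hold rounds leave $\Phi_t$ unchanged. So any run of consecutive non-quiet rounds contains at most $4k^{16}$ alarms. Round 1 is quiet, and $b_t=k^2$ on quiet rounds. The value $b_t$ increases only at alarms, each time by a factor at most $k^7$. Therefore
$$\|z_t\|\le a_t\le b_t\le C_0:=k^{2+28k^{16}}\qquad\text{for all }t.\tag{4}$$

**Non-quiet rounds are rare.** A quiet round raises $\Phi_t$ by at most $4k\eta_t\|g_t\|_*$. By (3) and Claim 8(iii), the number of alarms up to time $T$ is at most
$$k^{14}\big(4k^2+8k^{-9}\sqrt{S_T}\big)\le k^{17}\sqrt{S_T}.$$
A hold round lowers $\log b_t$ by at least $1/(4k)$. An alarm raises it by at most $7\log k$, and a quiet round does not raise it. Since $b_T\ge b_0$, the number of hold rounds is at most $28k\log k$ times the number of alarms.

It follows that the number of non-quiet rounds and the path length $\sum_{t\le T}\|M_{t+1}-M_t\|_*$ are both at most $k^{O(1)}\sqrt{S_T}$.

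**A first-order optimality inequality.** Define $g_t$ and $\eta_t$ on all rounds by the formulas used on quiet rounds. Then $\|g_t\|_*\le k^5a_t^2$, and
$$\langle z_t,z_t-z_t(M)\rangle=\langle z_t,z_t-z_t(M_t)\rangle+\langle g_t,M_t-M\rangle_*.$$
By (4), Claim 8(v) and the path length bound, the first terms sum to at most $k^{O(1)}C_0^2\sqrt{S_T}$. On a non-quiet round the second term is at most $2k^6C_0^2$. These rounds therefore also contribute at most $k^{O(1)}C_0^2\sqrt{S_T}$.

On a quiet round, the projected gradient inequality gives
$$\langle g_t,M_t-M\rangle_*\le\frac{\Phi_t-\Phi_{t+1}}{2\eta_t}+\frac{\eta_t}2\|g_t\|_*^2.$$
By (3), $\Phi_t-\Phi_{t+1}\ge0$ on the other rounds, so we may sum the first term over all $t\le T$. Since $\eta_t$ is nonincreasing, this sum is at most $2k^2/\eta_T=2k^{17}\sqrt{S_T}$. On quiet rounds $\|g_t\|_*\le k^9$, so the second terms sum to at most $\sqrt{S_T}$ by Claim 8(iii).

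Finally, $S_T\le1+k\|z\|_T^2$. The cost bounds in the theorem are trivial if $\|z\|_T\le1$. Otherwise we have shown that
$$\langle z,z-z(M)\rangle_T\le C_1\|z\|_T\qquad\text{for every }M\in\mathcal M.\tag{5}$$
By Cauchy–Schwarz, it follows that
$$\|z\|_T\le\|z(M)\|_T+C_1.\tag{6}$$

It remains to pass from the realized residuals to the true plant. Factors that do not depend on $k$ are absorbed into $C$ by enlarging $k_0$.

For a signal $y$ on times $1,\dots,T$ with zero initial state, let $\Gamma y$ be the restriction of $\Psi_\circ^{-1}Dy$ to times $1,\dots,T-1$. Since $\Gamma$ is a restriction of $U$, we have $\|\Gamma\|\le1$. Strict causality of $\mathcal T_M$ gives
$$\|\mathcal T_MDy\|_T\le\gamma(M,\Psi_\circ)\,\|\Gamma y\|.\tag{7}$$
Also, Definition 2 with $\lambda=1$ shows that $\Delta$ is $\delta$-Lipschitz in every norm $\|\cdot\|_T$.

**Part 1.** The state bound is (4). Let $z^*$ be any trajectory of the plant, and put $\rho=\delta\gamma(M^\circ,\Psi)$. Since $Dz-Dz^*=\Psi(\Delta(z)-\Delta(z^*))$, inequalities (6) and (7) give
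$$\|z\|_T\le\gamma(M^\circ,\Psi_\circ)\|z^*\|_T+\rho\|z-z^*\|_T+C_1.$$
The triangle inequality now proves the claim with $\sqrt\alpha=(\gamma(M^\circ,\Psi_\circ)+\rho)/(1-\rho)$.

**Part 2.** Define $\psi\in[0,\pi/2]$ by $\|\Gamma z\|=\|z\|_T\sin\psi$. Since $\gamma(M^\circ,\Psi_\circ)=1/\sin\theta$, inequalities (6) and (7) give $\sin\psi\ge\sin\theta-C_1/\|z\|_T$. If $\psi<\theta$, then $\sin\theta-\sin\psi\ge(\theta-\psi)\cos\theta$. So in all cases
$$\psi\ge\theta-\frac{C_1}{\|z\|_T\cos\theta}.\tag{8}$$

Let $\Gamma'=(I-\Gamma^*\Gamma)^{1/2}$, so that $\|\Gamma y\|^2+\|\Gamma'y\|^2=\|y\|_T^2$. By Cauchy–Schwarz, the function
$$\chi(y)=\cos\varphi\,\|\Gamma y\|-\sin\varphi\,\|\Gamma'y\|$$
is 1-Lipschitz. It satisfies $\chi(z)=\|z\|_T\sin(\psi-\varphi)$.

For any trajectory $z^*$ of the plant, $\Gamma(z-z^*)$ is a restriction of $\Delta(z)-\Delta(z^*)$. Hence $\|\Gamma(z-z^*)\|\le\sin\varphi\,\|z-z^*\|_T$, which implies $\chi(z-z^*)\le0$. Using (8),
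$$\|z^*\|_T\ge\chi(z)-\chi(z-z^*)\ge\|z\|_T\sin(\psi-\varphi)\ge\|z\|_T\sin(\theta-\varphi)-\frac{C_1}{\cos\theta}.$$
Taking the infimum over $z^*$ proves part 2.

**Part 3.** Let $z^M$ be the trajectory of $M$ on the true plant. Put $e=z-z^M$ and $\rho=\delta\gamma(M,\Psi)$. Since $z^M=\mathcal T_MDz^M$,
$$z(M)-z^M=\mathcal T_M\Psi\big(\Delta(z)-\Delta(z^M)\big),$$
so $\|z(M)-z^M\|_T\le\rho\|e\|_T$. Together with (5), this gives $\langle z,e\rangle_T\le C_1\|z\|_T+\rho\|z\|_T\|e\|_T$. Consequently,
$$J_T(M)=\|z\|_T^2-2\langle z,e\rangle_T+\|e\|_T^2\ge(1-\rho^2)\|z\|_T^2-2C_1\|z\|_T.$$
Solving the quadratic inequality gives
$$\|z\|_T\le\sqrt{\frac{J_T(M)}{1-\rho^2}}+\frac{2C_1}{1-\rho^2}.\qquad\blacksquare$$

## 5 Conclusions, Open Problems and Limitations

The optimal competitive ratio of a linear model determines how much nonlinear, time-varying error the model can tolerate. It also determines the optimal ratio at every smaller error level. One gradient-based learner attains this whole curve, competes with robust policies on their true costs, and has the optimal margin in every channel.

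The results assume a known model, full state observation and fading memory. The lower bounds use modeling errors with memory, so the optimal ratio for memoryless errors may be smaller. We determine the exact ratio only in the normalized channel, and we do not claim that the factor in part 3 of Theorem 4 is optimal. At $\delta=0$ our regret is $O(\sqrt T)$, whereas [FS20, Sim20] obtain polylogarithmic rates. Whether those rates are compatible with optimal margins in all channels remains open. The powers of $k$ in the algorithm were chosen to keep the proof short and are not practical step sizes.

## A Appendix Layout

Appendix B proves the two claims used in Section 4. Appendix C proves the lower bounds on the margin and the ratio. Appendix D treats unknown channels.

## B Proofs of the claims used for Theorem 4

**Proof of Claim 7.** The bounds on $[A\ B]$, $N_j$, $G_j$ and $\|M\|_*$ follow from exponential decay, since $\lambda\to1$ as $k\to\infty$. For filters with a common exponential decay bound,
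$$\|H^{(\lambda)}-H\|_\infty\le\sum_j(\lambda^{-j/2}-1)\|H_j\|=O(1/k)$$
uniformly. This applies to $\Psi$, and to $\mathcal T_M$ and $\mathcal T_M\Psi$ for $M\in\mathcal M$.

Choose $\delta'>\delta$ with $\rho':=\delta'\sup_{M\in\mathcal M}\gamma(M,\Psi)<1$. Take $k$ so large that $\lambda\ge\lambda_0$. Both $|d|_t$ and $|\Delta(0)|_t$ are at most $W\sqrt k$. By (1),
$$\begin{aligned}|z(M)|_t&\le\|(\mathcal T_M\Psi)^{(\lambda)}\|_\infty\big(\delta'a_t+W\sqrt k\big)+\|\mathcal T_M^{(\lambda)}\|_\infty W\sqrt k\\&\le\big(\rho'+O(1/k)\big)a_t+O(\sqrt k).\end{aligned}$$
This gives (2) for large $k$. In the same way,
$$|w|_t\le\|\Psi^{(\lambda)}\|_\infty\big(\delta'a_t+W\sqrt k\big)+W\sqrt k\le k(a_t+k^2)$$
for large $k$. $\blacksquare$

**Proof of Claim 8.** We use $1-\sqrt\lambda\ge1/(2k)$, and $|y|_s\le\lambda^{-(t-s)/2}|y|_t$ for $s\le t$. Since $\sum_jk\lambda^{j/2}\le2k^2\le k^3$ and $N_0=0$,
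$$|Gy|_t\le k^3|y|_t,\qquad |Nw|_{t+1}\le k^3|w|_t.\tag{9}$$

Put $\nu_s^2=\sum_{i\ge1}\lambda^{2i}\|w_{s-i}\|^2$. Cauchy–Schwarz gives $\|(Mw)_s\|\le\|M\|_*\nu_s$. By the definition of the residual, $|w|_{t-1}\le a_t+ka_{t-1}\le2k\lambda^{-1/2}a_t$. Hence
$$|\nu|_t^2=\sum_{i\ge1}\lambda^{2i}|w|_{t-i}^2\le\lambda k\,|w|_{t-1}^2\le4k^3a_t^2\le k^4a_t^2.\tag{10}$$

(i) We have $z(M)-z(M')=G(M-M')w$. Apply (9) and (10).

(ii) The learner's trajectory is $z=Nw+Gq$ with $q_s=(M_sw)_s$. By (10), $|q|_{t+1}\le k|\nu|_{t+1}\le k^{3/2}|w|_t$. Thus
$$a_{t+1}\le k^5|w|_t\le k^6(a_t+k^2)\le k^7b_t.$$
The other two terms in the definition of $b_{t+1}$ are at most $b_t$.

(iii) By (i), an alarm step has length at most $k^{-13}k^5=k^{-8}$. On a quiet round,
$$\eta_t\|g_t\|_*\le k^{-10}a_t^2/\sqrt{S_t}\le k^{-8},$$
because $a_t\le k^2$ and $a_t\le\sqrt{S_t}$. The bound on the sum follows from $\sum_{t\le T}a_t^2/\sqrt{S_t}\le2\sqrt{S_T}$.

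(iv) We have $z-z(M_t)=Gr$, where $r_s=((M_s-M_t)w)_s$. By (iii) and (10),
$$\|r_{t-j}\|\le k^{-8}j\,\nu_{t-j}\le k^{-6}j\,b_{t-j}\le k^{-6}j\,\lambda^{-j/4}b_t .$$
Since $\sum_jj^2\lambda^{j/2}\le2(2k)^3\le k^4$, this gives $|r|_t\le k^{-4}b_t$. Now apply (9).

(v) The same representation gives
$$\|z_t-z_t(M_t)\|\le\sum_{j<t}k\lambda^j\cdot k^2b_{t-j}\,\|M_{t-j}-M_t\|_*.$$
For fixed $j$, the sum of $\|M_{t-j}-M_t\|_*$ over $j<t\le T$ is at most $j$ times the path length. Finally, $\sum_jj\lambda^j\le k^2$. $\blacksquare$

## C Proof of Theorem 5

The plant emits pulses of unpredictable sign. It sets the size of each pulse by a linear measurement of the response to the previous one. We choose a measurement whose mean no causal controller can influence.

In this appendix signals are indexed by $\mathbb Z$. Fix a finitely supported unit vector $v\in\ell_2[0,\infty)$, and let $\zeta$ be the corresponding minimizer in Theorem 3(c). The map $v\mapsto\zeta$ is bounded and linear. We can therefore make $\|\zeta\|$ as close to $1/\delta^*(\Psi)$ as we wish.

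**Blind measurements.** Let $\mathcal Z=\{y\in\ell_2[1,\infty):Dy=0\}$. By minimality, $\zeta\perp\mathcal Z$.

Call $e\in\ell_2(\mathbb Z)$ *blind* if it is finitely supported and agrees on $t\ge1$ with $D^*p$, for some finitely supported $p\in\ell_2[0,\infty)$. In that case
$$\langle y,e\rangle=\langle Dy,p\rangle\qquad\text{for every signal $y$ that vanishes on $t\le0$.}\tag{11}$$
Blind vectors are dense in $\mathcal Z^\perp$. Indeed, $\mathcal Z$ is the kernel of $D:\ell_2[1,\infty)\to\ell_2[0,\infty)$. Its orthogonal complement in $\ell_2(\mathbb Z)$ is the sum of $\ell_2(-\infty,0]$ and the closure of the range of the adjoint of this map.

**The plants.** Let $e,e'$ be blind unit vectors, and put $\kappa=\langle\zeta,e\rangle$ and $\kappa'=\langle\zeta,e'\rangle$. Choose $\ell\ge1$ so that $e,e'$ are supported in $[-\ell,\ell]$, and so that $v$ and the two associated vectors $p$ are supported in $[0,\ell-1]$.

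Take a period $L>2\ell$, and write $y^{(j)}$ for the signal $y$ delayed by $jL$ steps. For signs $\sigma_1,\sigma_2,\dots$, set $d=0$ and
$$\Delta(z)=\sum_{j\ge1}\sigma_j\,\xi_j(z)\,v^{(j)},\qquad\xi_1=1,\qquad\xi_{j+1}(z)=1+\delta\sigma_j\langle z,e^{(j)}\rangle.$$

The pulses have disjoint supports, and so do the measurements. Pulse $j+1$ starts after measurement $j$ ends, and ends within $2L$ steps of the start of that measurement. Hence $\Delta$ is causal, $\|\Delta_t(0)\|\le1$, and
$$|\Delta(z)-\Delta(z')|_{t,\lambda}\le\delta\lambda^{-L}|z-z'|_{t,\lambda}.$$
So each of these plants belongs to $\mathcal P(\Psi,\delta)$.

**What a causal controller cannot change.** We fix the signs one at a time, as a function of the controller but not of its random seed. We may assume that all expected costs are finite. Otherwise, at the first $j$ for which some sign makes the expected cost up to time $jL+\ell$ infinite, we choose that sign.

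Suppose $\sigma_1,\dots,\sigma_{j-1}$ are fixed, and draw $\sigma_j$ uniformly. For $t\le\ell$ put $\bar z_t=\mathbb E[\sigma_jz_{jL+t}]$. Later signs do not affect these values.

The trajectory up to time $jL$ is independent of $\sigma_j$, and so are $\xi_1,\dots,\xi_j$. Therefore $\bar z_t=0$ for $t\le0$, and $(D\bar z)_t=\mathbb E[\xi_j]\,(\Psi v)_t$ for $0\le t<\ell$. Applying (11) to $\bar z$ and to $\zeta$ gives
$$\mathbb E\big[\sigma_j\langle z,e^{(j)}\rangle\big]=\kappa\,\mathbb E\xi_j,\qquad\mathbb E\big[\sigma_j\langle z,e'^{(j)}\rangle\big]=\kappa'\,\mathbb E\xi_j.\tag{12}$$

Below, $r=\lfloor(T-\ell)/L\rfloor$ and $J_T=J_T(\mathcal A)$. By Cauchy–Schwarz,
$$\mathbb E\xi_{r+1}\le1+\delta\sqrt{\mathbb EJ_T}.\tag{13}$$

**Part 1.** Choose $v$ with $\delta\|\zeta\|>1$, and then choose $e=e'$ so close to $\zeta/\|\zeta\|$ that $\delta\kappa>1$. By (12), one of the two values of $\sigma_j$ gives $\mathbb E\xi_{j+1}\ge1+\delta\kappa\,\mathbb E\xi_j$. Fix that value for each $j$. Then $\mathbb E\xi_{r+1}\ge(\delta\kappa)^r$, and (13) proves the claim.

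**Part 2: choice of the measurements.** Write $\|\zeta\|=1/\sin\theta'$, where $\theta'\in(\varphi,\pi/2)$ is as close to $\theta$ as we wish. Let $y=U^*v$. By Theorem 3(a), $y$ is a unit vector, it is orthogonal to $\ker U=\ker D$, and $Uy=v=U\zeta$. Thus
$$\zeta=y+\cot\theta'\,g$$
for a unit vector $g\in\ker D$ orthogonal to $y$. Both $\zeta$ and $y$ are orthogonal to $\mathcal Z$, so $g$ is too. Put
$$e_0=\sin\varphi\,y+\cos\varphi\,g,\qquad y_0=y-\tan\varphi\,g.$$
Then $e_0$ is a unit vector in $\mathcal Z^\perp$, and
$$\langle\zeta,e_0\rangle=\frac{\cos(\theta'-\varphi)}{\sin\theta'},\qquad Dy_0=\Psi_\circ v,\qquad\langle y_0,e_0\rangle=0,\qquad\|y_0\|=\frac1{\cos\varphi}.$$

Take $e$ close to $e_0$ and $e'$ close to $\zeta/\|\zeta\|$. We have the identity
$$\sin\theta-\sin\varphi\cos(\theta-\varphi)=\cos\varphi\,\sin(\theta-\varphi).$$
It follows that $\beta:=\kappa'/(1-\delta\kappa)$ can be made arbitrarily close to
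$$\frac1{\cos\varphi\,\sin(\theta-\varphi)}.$$

**Part 2: cost of the controller.** Note that $\kappa'+\beta\delta\kappa=\beta$. By (12), one of the two values of $\sigma_j$ gives
$$\mathbb E\big[\sigma_j\langle z,e'^{(j)}\rangle\big]+\beta\,\mathbb E\xi_{j+1}\ge\beta+\beta\,\mathbb E\xi_j.$$
Fix that value for each $j$, and sum over $j\le r$. The vectors $e'^{(j)}$ are orthonormal and supported in $[1,T]$. So Cauchy–Schwarz and (13) give $(\sqrt r+\beta\delta)\sqrt{\mathbb EJ_T}\ge\beta r$. Hence, uniformly over controllers,
$$\mathbb EJ_T\ge(\beta^2-o(1))\,T/L.\tag{14}$$

**Part 2: cost of the clairvoyant.** Since $A+BK$ is stable, $y_0=N\Psi_\circ v+Gq$ for some $q\in\ell_2(\mathbb Z)$. Truncating $q$ to finite support gives a signal $y_1$, arbitrarily close to $y_0$, with $Dy_1=\Psi_\circ v$. It decays exponentially and, after enlarging $\ell$, vanishes before time $-\ell$. Define
$$\varepsilon=\delta\sum_{i\ge0}\big|\langle y_1,e^{(i)}\rangle\big|,\qquad V=\sum_{i\in\mathbb Z}\big|\langle y_1,y_1^{(i)}\rangle\big|.$$
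We choose $L$ last. As $L\to\infty$, the sums over $i\ne0$ tend to zero. Thus $\varepsilon$ can be made arbitrarily small, and $V$ arbitrarily close to $1/\cos^2\varphi$.

Define
$$z^*=\sum_{j\ge1}\sigma_j\,\xi_j^*\,y_1^{(j)},\qquad\xi_j^*=\xi_j(z^*).$$
This recursion is well defined, because $y_1^{(j+1)}$ starts after $e^{(j)}$ ends. We have $z_t^*=0$ for $t\le1$ and $Dz^*=\Psi_\circ\Delta(z^*)$, so $z^*$ is a trajectory of the plant. Moreover,
$$|\xi^*_{j+1}|\le1+\varepsilon\max_{i\le j}|\xi_i^*|,$$
so $|\xi^*_j|\le1/(1-\varepsilon)$ for all $j$. At most $T/L+1$ terms of $z^*$ start by time $T$. Therefore, for every choice of signs,
$$OPT_T\le\Big(\frac TL+1\Big)\frac V{(1-\varepsilon)^2}.\tag{15}$$

The quantity $\beta^2(1-\varepsilon)^2/V$ can be made arbitrarily close to $\csc^2(\theta-\varphi)$, and hence larger than $\alpha$. Combining (14) and (15) proves part 2. $\blacksquare$

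## D Proof of Theorem 6

Write the state as $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$. Take $A=0$, $K=0$, and
$$B=\begin{bmatrix}0\\bI\end{bmatrix},\qquad(\Psi^\sigma v)_t=\begin{bmatrix}v_t/b\\\operatorname{diag}(\sigma)\,v_{t-1}\end{bmatrix}.$$
The first block shows that $\Psi^\sigma$ is left invertible.

Let $\mathbf e_j$ be the standard basis vectors. Set $d=0$, $\Delta_1=\mathbf e_1$, and
$$\Delta_{2j+1}(z)=\frac b2\,x''_{2j+1}(j)\,\mathbf e_{j+1}\qquad(1\le j<n).$$
Set $\Delta_t=0$ at all other times. This map is memoryless and $(b/2)$-Lipschitz.

**Part 1.** Let $M^\sigma$ play $u_t=-\operatorname{diag}(\sigma)x_t'$. This is a DAC, because $x'_t$ is the first block of $w_{t-1}$. On the residuals $\Psi^\sigma v$ it keeps $x''=0$ and has $\|z_t\|^2=2\|v_{t-1}\|^2/b^2$. Its gain is therefore $\sqrt2/b$. On plant $\sigma$ it triggers no pulse after the first, so its total cost is $2/b^2$.

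**Part 2.** Draw $\sigma$ uniformly, and write $\Delta_{2j-1}(z)=\xi_j\mathbf e_j$. Then
$$x''_{2j+1}(j)=b\,u_{2j}(j)+\sigma_j\xi_j.$$
The sign $\sigma_j$ is independent of $(u_{2j},\xi_j)$, so $\mathbb E\,x''_{2j+1}(j)^2\ge\mathbb E\xi_j^2$. It follows that $\mathbb E\xi_{j+1}^2\ge(b/2)^2\,\mathbb E\xi_j^2$, and hence $\mathbb EJ_{2n+1}\ge\mathbb E\xi_n^2\ge(b/2)^{2n-2}$. Some fixed $\sigma$ achieves at least this average.

**Part 3.** Let $v$ be the impulse $\mathbf e_1$ at time 1. The input $u_2$ of $M$ does not depend on $\sigma$, and $x_3''(1)=b\,u_2(1)+\sigma_1$. For one choice of $\sigma_1$ this has magnitude at least 1, so $\gamma(M,\Psi^\sigma)\ge1$. $\blacksquare$
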